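# On box total dual integrality and small primes

Claude

*Autonomous unpublished manuscript*

Cook characterized box totally dual integral polyhedra by a rounding property of the normal cones of all their faces. It is shown here that the full property is needed only for the faces of three dimensions, or of two consecutive dimensions; on the other faces it suffices to test half-integral vectors. This is the first case of a theorem on every rational polyhedron that passes the test in such a set of dimensions, a class which contains all 0,1 polytopes and all full dimensional polyhedra defined by 0, ±1 matrices. If such a polyhedron needs primes $p_1<p_2<\cdots$ in the denominators of its dual solutions once the variables are bounded, then $p_1=2$, $p_2=3$, and $p_k$ is bounded by a function of $k$ alone. Applications are given to 0, ±1 systems and to box perfect graphs.

*Key words:* Total Dual Integrality, Polyhedra, Dyadic Solutions, Unit Equation.

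## 1. Introduction

Many combinatorial min–max theorems remain true when capacities are placed on the variables. In polyhedral terms this concerns the duality equation

$$\max\{wx: Ax\le b,\ l\le x\le u\}=\min\{yb+ru-sl:\ yA+r-s=w,\ y,r,s\ge 0\}.\tag{1.1}$$

Following Edmonds and Giles [7], the system $Ax\le b$ is *box totally dual integral* (box TDI) if the minimum has an integral optimal solution for all rational $l,u$ and integral $w$ for which the optima exist. (When this is required only without the bounds, the system is *TDI*. A polyhedron is *box TDI* if some box TDI system defines it.) Cook [6, Theorem 2.4] proved that a polyhedron is box TDI if and only if the normal cone of every face has a rounding property, the box property. Chervet, Grappe and Robert [4] gave several further characterizations. One of them is that the affine hull of every face is defined by an equimodular matrix, that is, a matrix of full row rank whose nonzero maximal minors agree in absolute value. Both tests are applied in full to every face, and neither says which fractions occur in (1.1) when the test fails.

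More is known for matrices. A 0, ±1 matrix that is not totally unimodular has a subdeterminant $\pm2$ (Gomory; see Camion [3]). Related results for matrices in which every independent set of rows is equimodular are due to Chervet, Grappe and Vallée [5], Grappe and Vallée [11] and Pisanu [17]. Whittle [20] proved that a matroid representable over both $GF(3)$ and $\mathbb Q$ has a representation whose nonzero subdeterminants are signed powers of 2. Such results use arbitrary subsets of the rows. A polyhedron gives information only about the sets of rows that are active on a face, so different arguments are required.

In Section 2, a number $\Delta(P)$ is computed from the faces of a polyhedron $P$ and is shown to be the least denominator attainable in (1.1). In Section 3, $P$ is called *calibrated* if, in essence, its faces of three dimensions, or of two consecutive dimensions, pass the above tests. It is proved that $P$ is box TDI if and only if it is calibrated and satisfies a parity condition. One form of the condition is that (1.1) always has a dual optimum with odd denominators. Section 4 contains the main result: for calibrated $P$, the smallest prime factor of $\Delta(P)$ is 2, the second is 3, and the $k$th is bounded independently of $P$ and of its dimension, whenever these factors exist. In Section 5 the same is proved for each 0, ±1 system that defines a full dimensional polyhedron, which adds to the theory of dyadic and $p$-adic duals of Abdi, Cornuéjols, Guenin and Tunçel [1]. A characterization of box perfect graphs follows.

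All spaces and polyhedra below are rational. Polyhedra and faces are nonempty, and a polyhedron counts as a face of itself. Standard facts on polyhedra can be found in Schrijver [19].

## 2. Denominators

Let $L\subseteq\mathbb Q^n$ be a linear space. A set $B$ of coordinates is a *coordinate basis* for $L$ if $x\mapsto x_B$ is a bijection from $L$ to $\mathbb Q^B$. Let $\delta(L)$ be the least positive integer $k$ such that $kx$ is integral whenever $x\in L$ and $x_B$ is integral for some coordinate basis $B$. A set of coordinates that determines the vectors of $L$ contains a coordinate basis. Hence:

$$\text{if } v\mapsto v_J \text{ is injective on } L,\ x\in L \text{ and } x_J \text{ is integral, then } \delta(L)x \text{ is integral.}\tag{2.1}$$

The number $\delta(L)$ is the lcm-circuit imbalance of Ekbatani, Natura and Végh [8]; see also Lee [13] and Appa and Kotnyek [2]. The following properties are known [8, 13].

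**Proposition 2.1.** (i) $\delta(L^\perp)=\delta(L)$.

(ii) *If $L'$ is a coordinate projection of $L$, or the intersection of $L$ with a coordinate subspace, then $\delta(L')$ divides $\delta(L)$.*

(iii) *If $L$ is spanned by a primitive integral vector, then $\delta(L)$ is the least common multiple of its nonzero entries.*

**Proof.** For each coordinate basis $B$, with complement $\bar B$, the space $L$ has equations $x_{\bar B}=Mx_B$. The number $\delta(L)$ is the least common denominator of all these matrices $M$. This gives (iii). It also gives (i), since $L^\perp$ has the equations $y_B=-M^Ty_{\bar B}$.

A coordinate basis $B'$ for a projection of $L$ extends to a coordinate basis $B$ for $L$. Each vector of the projection lifts to a vector of $L$ that vanishes on $B\setminus B'$. This proves (ii) for projections, and the other case follows by (i). □

For a face $F$ of a polyhedron $P$, let $\operatorname{lin}F$ be the linear space parallel to the affine hull of $F$. Put

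$$\delta(F)=\delta(\operatorname{lin}F),\qquad \Delta(P)=\operatorname{lcm}\{\delta(F):F\text{ a face of }P\}.$$

The equation $\delta(F)=1$ is the equimodularity condition of [4]. The *normal cone* $N(F)$ consists of the vectors $w$ for which every point of $F$ maximizes $wx$ over $P$. It is generated by the rows active on $F$, its linear hull is $(\operatorname{lin}F)^\perp$, and its faces are the cones $N(G)$ with $G\supseteq F$. In particular, $\delta(N(F))=\delta(F)$.

Let $\Gamma$ be an additive group with $\mathbb Z\subseteq\Gamma\subseteq\mathbb Q$. Adapting a term of Guenin and Tunçel [12], call $Ax\le b$ *box TD in $\Gamma$* if the minimum in (1.1) has an optimal solution with entries in $\Gamma$, for all rational $l,u$ and integral $w$ for which the optima exist. The next proposition carries the arguments of [4, 6] over to arbitrary denominators.

**Proposition 2.2.** *Let $P=\{x:Ax\le b\}$.*

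(i) *If $w$ is integral and the optima in (1.1) exist, then some optimal dual solution has $\Delta(P)r$ and $\Delta(P)s$ integral. If $Ax\le b$ is TDI, then $\Delta(P)y$ can be taken integral as well.*

(ii) *If $Ax\le b$ is box TD in $\Gamma$, then $1/\Delta(P)\in\Gamma$.*

**Proof.** Let $z$ be feasible for the maximum in (1.1), let $F$ be the smallest face of $P$ containing $z$, and put

$$Q=\{c\in N(F):\ c_i\ge w_i\text{ if }z_i<u_i,\ \ c_i\le w_i\text{ if }z_i>l_i\}.$$

By complementary slackness, $z$ is optimal exactly when $Q\ne\emptyset$, and then every optimal dual solution has $yA\in Q$. Conversely, each $c\in Q$ gives an optimal dual solution: take $r=(w-c)^+$, $s=(c-w)^+$, and any $y\ge0$ with $yA=c$ that is supported on the rows active on $F$.

(i) Let $z$ be optimal, and let $c$ be a vertex of the intersection of $Q$ with a large integral box. Let $N(G)$ be the smallest face of $N(F)$ containing $c$. No nonzero $v\in\operatorname{lin}N(G)$ vanishes on all the integral coordinates of $c$, since otherwise $c\pm\varepsilon v$ would both lie in the intersection. So $\delta(G)c$ is integral by (2.1). If the system is TDI, then $\Delta(P)c$ is a nonnegative integral combination of the rows active on $F$.

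(ii) Let $F$ be a face, $B$ a coordinate basis for $\operatorname{lin}N(F)$, and $c$ a vector of this space with $c_B$ integral. We show that $c\in\Gamma^n$. After adding an integral vector we may assume that $c\in N(F)$.

Take $z$ in the relative interior of $F$ and an integral $w$ with $w_B=c_B$. Choose $l_i<z_i<u_i$ for $i\in B$, and $l_i=z_i=u_i$ otherwise. Then $Q=\{c\}$, so $c=w-r+s$ for every optimal dual solution, and $c\in\Gamma^n$. The entries of all such vectors $c$, together with 1, generate the group $\frac1{\Delta(P)}\mathbb Z$. □

Every polyhedron has a TDI defining system (Giles and Pulleyblank [10]). So $P$ can be defined by a system that is box TD in $\Gamma$ if and only if $1/\Delta(P)\in\Gamma$. For $\Gamma=\mathbb Z$ this is the known result that $P$ is box TDI if and only if $\Delta(P)=1$.

**Remark 2.3.** Let $M$ be an integral matrix and $L=\{(x,y):y=Mx\}$. The coordinate bases for $L$ correspond to the nonsingular square submatrices of $M$, and $\delta(L)$ is the least common denominator of their inverses. So for $P(M)=\{(x,y):Mx\le y\}$, the primes dividing $\Delta(P(M))$ are those that divide some nonzero subdeterminant of $M$. □

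## 3. A parity characterization

Call $k$ a *regular dimension* of $P$ if $P$ has faces of dimension $k$ and all of them have $\delta=1$. Call $P$ *calibrated* if it has three regular dimensions or two consecutive regular dimensions. An affine space, which has only one face, is counted as calibrated when $\delta=1$.

By Proposition 2.1, the following polyhedra are calibrated:

- full dimensional polyhedra defined by 0, ±1 matrices;
- pointed polyhedra whose one dimensional faces are parallel to 0, ±1 vectors, and so all 0,1 polytopes;
- pointed, full dimensional polyhedra in $\mathbb Q^n$ with a regular dimension other than $0$ and $n$.

A smallest face at which a new denominator appears will be reduced to a cone of the following kind. Let $C\subseteq\mathbb Q^d$ be a pointed cone of dimension $d\ge2$, and let $m\ge2$. The cone is *aligned modulo $m$* if

- $\delta(G)$ is prime to $m$ for each facet $G$, and
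- there is an integral vector $a$, with $\gcd(a_1,\dots,a_d,m)=1$, such that $ax\equiv0\pmod m$ for every integral $x$ in the linear hull of a facet.

Facet normals are always scaled to be primitive integral vectors.

**Lemma 3.1.** *If $C$ is aligned modulo $m$, then its facet normals have all their entries prime to $m$, and any two of them are proportional modulo $m$. If moreover every facet has $\delta=1$, then $m=2$.*

**Proof.** Let $h$ be a facet normal. Its nonzero entries are prime to $m$ by Proposition 2.1. Fix $i$ with $h_i\ne0$. The vectors $h_ie_j-h_je_i$ are orthogonal to $h$, so $a_jh_i\equiv a_ih_j$ for all $j$. Thus $a\equiv\lambda h\pmod m$ for some $\lambda$, and the condition on the gcd makes $\lambda$ invertible.

Hence the normals are proportional modulo $m$, and $h_j=0$ if and only if $a_j\equiv0$. So all normals have the same support. They span $\mathbb Q^d$ because $C$ is pointed, so none has a zero entry.

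If every facet has $\delta=1$, the normals are $\pm1$ vectors. Two independent ones agree in some coordinate and differ in another, so $1\equiv-1\pmod m$. □

**Lemma 3.2.** *Let $E$ be a face of a polyhedron $F$, with $\delta(E)=1$ and $d=\dim F-\dim E\ge2$. Let $m\ge2$ be a prime power that divides $\delta(F)$ and is prime to $\delta(G)$ for every facet $G$ of $F$. Then there is a cone $C\subseteq\mathbb Q^d$, aligned modulo $m$, with the following property: for each face $G'$ of $C$, the number $\delta(G')$ divides $\delta(G)$ for some face $G$ of $F$ of dimension $\dim G'+\dim E$.*

**Proof.** Since $m$ is a prime power, there are a coordinate basis $B$ for $\operatorname{lin}F$, a vector $x\in\operatorname{lin}F$ with $x_B$ integral, and a coordinate $t$ such that $m$ divides the denominator of $x_t$. Choose a coordinate basis $B_0\subseteq B$ for $\operatorname{lin}E$ and put

$$B_1=B\setminus B_0,\qquad V=\{v\in\operatorname{lin}F:v_{B_0}=0\}.$$

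The vector of $\operatorname{lin}E$ that agrees with $x$ on $B_0$ is integral. After subtracting it we may assume that $x\in V$. On $V$ we have $v_t=\mu v_{B_1}$ for a rational row vector $\mu$. The least common denominator $D$ of $\mu$ is a multiple of $m$. The integral vector $a=D\mu$ has $\gcd(a_1,\dots,a_d,D)=1$.

Let $z$ lie in the relative interior of $E$, and let $T$ be the cone generated by $F-z$. Its lineality space is $\operatorname{lin}E$, and $V$ is a complement of this space in $\operatorname{lin}F$. So $T\cap V$ is a pointed cone of dimension $d$. Its faces have the linear hulls $V\cap\operatorname{lin}G$, where $G$ runs over the faces of $F$ containing $E$. Let $C$ be the projection of $T\cap V$ onto the coordinates in $B_1$. This projection is a bijection from $V$ to $\mathbb Q^{B_1}$, so Proposition 2.1(ii) gives the assertion on faces.

Finally, an integral $x'$ in the linear hull of a facet of $C$ lifts to some $v\in V\cap\operatorname{lin}G$, where $G$ is a facet of $F$. As $v_B$ is integral, so is $\delta(G)v$, by (2.1). Thus $\delta(G)\,ax'=D\,\delta(G)v_t$ is a multiple of $m$, and hence so is $ax'$. □

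For a set $S$ of primes, an *$S$-unit* is a nonzero rational number whose numerator and denominator have all their prime factors in $S$.

**Lemma 3.3.** *Let $P$ be calibrated, and suppose that $\Delta(P)$ is not an $S$-unit. Then there is a polyhedron $F$ with regular dimensions $i<j<\dim F$ such that*

(i) *$\delta(F)$ is not an $S$-unit, and equals $\delta(F')$ for some face $F'$ of $P$;*

(ii) *$\delta(G)$ is an $S$-unit for every face $G\ne F$ of $F$ with $\dim G\ge j$.*

**Proof.** Take a face $F_0$ of $P$ for which $\delta(F_0)$ is not an $S$-unit. Its dimension is not regular, so two regular dimensions of $P$ lie on the same side of it. If they are smaller, let $P'=F_0$. If they are larger, let $P'=N(F_0)$; the faces $N(G)$ of this cone satisfy $\dim N(G)=n-\dim G$ and $\delta(N(G))=\delta(G)$.

In both cases $P'$ has regular dimensions $i<j<\dim P'$, and $\delta(P')=\delta(F_0)$. Among the faces of $P'$ of dimension greater than $j$ whose $\delta$ is not an $S$-unit, let $F$ have least dimension. Since $F$ contains a minimal face of $P'$, it has faces of dimensions $i$ and $j$. □

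We recall Cook's definition. A vector $c$ of a cone has the *box property* if the following holds for every choice, at each nonintegral coordinate $i$, of one of the inequalities $c'_i\le\lceil c_i\rceil$ and $c'_i\ge\lfloor c_i\rfloor$: the cone contains an integral $c'$ that satisfies the chosen inequalities and agrees with $c$ in the other coordinates. Cook's theorem asks this of every vector of every normal cone.

If $\delta(F)>1$, then, as in the proof of Proposition 2.2, $N(F)$ contains a nonintegral vector $c$ that is integral on a coordinate basis. No other vector of $N(F)$ agrees with $c$ on that basis, so $c$ lacks the box property. Thus a dimension whose faces pass Cook's test is regular.

**Theorem 3.4.** *For a polyhedron $P$ the following are equivalent.*

(i) *$P$ is box TDI.*

(ii) *$P$ is calibrated, and every half-integral vector of every normal cone has the box property.*

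(iii) *$P$ is calibrated, and some system defining $P$ is box TD in the group of rationals with odd denominator.*

(iv) *$P$ is calibrated, and no face has $\delta(F)=2$.*

**Proof.** If (i) holds, then $\Delta(P)=1$, so $P$ is calibrated. Then (iii) is immediate and (ii) follows from Cook's theorem. If $\delta(F)=2$, the vector $c$ above is half-integral, so (ii) implies (iv). By Proposition 2.2(ii), (iii) implies (iv).

Suppose that $P$ is calibrated and not box TDI. Apply Lemma 3.3 with $S=\emptyset$. All facets of the resulting $F$ have $\delta=1$. Let $E$ be a face of $F$ of dimension $i$. By Lemmas 3.2 and 3.1, every prime power $m\ge2$ that divides $\delta(F)$ equals 2. So $\delta(F)=2$, and (iv) fails. □

**Remark 3.5.** Two regular dimensions that are not consecutive do not suffice. For an odd prime $p$, the triangle with vertices $(0,0)$, $(p,0)$, $(0,1)$ has regular dimensions 0 and 2, and $\Delta=p$.

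Nor can the parity condition be dropped, even when all faces but one have $\delta=1$. Let $k\ge2$, and let $M$ have the rows $e_1-e_2,\dots,e_{k-1}-e_k,e_k+e_1$. Its determinant is $\pm2$, and its other subdeterminants are $0$ or $\pm1$. By Remark 2.3, the cone $\{(x,y):x\ge0,\ Mx\le y\}$ has exactly one face with $\delta\ne1$. □

## 4. Larger primes

The proof of Theorem 3.4 used only the facets of an aligned cone. For an odd prime, information has to be carried from the facets down to the extreme rays. The following lemma, applied to the polar cone, does this. A *generator* of a pointed cone is a nonzero vector on an extreme ray.

**Lemma 4.1.** *Let $K\subseteq\mathbb Q^d$ be a pointed cone of dimension $d\ge2$ whose generators have no zero entries. Suppose that whenever generators $h,h'$ span a two dimensional face, the quotients $h'_i/h_i$ take exactly two values, and these values do not sum to zero. Then every facet normal of $K$ has exactly two nonzero entries.*

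**Proof.** Let $\Phi\ne\{0\}$ be a face. The coordinates are nonzero linear functions on $\operatorname{lin}\Phi$. Put two coordinates in the same *class* of $\Phi$ if these functions are proportional. There are at least $\dim\Phi$ classes. Call $\Phi$ *split* if there are exactly $\dim\Phi$, that is, if representatives of the classes are linearly independent. A split facet has two proportional coordinates, so it suffices to prove that all nonzero faces are split.

Faces of dimension 1 or 2 are split by hypothesis. Let $\Phi$ be a face that is not split, of least dimension $k\ge3$. Take a face $\Omega$ of $\Phi$ of dimension $k-2$, and let $\Psi,\Psi'$ be the two facets of $\Phi$ that contain it. Rescaling coordinates changes neither the hypotheses nor the classes, so assume that $(1,\dots,1)\in\Omega$.

The linear hull of each of $\Omega,\Psi,\Psi'$ now consists of all vectors that are constant on its classes. Hence $\operatorname{lin}\Psi$ is spanned by $\operatorname{lin}\Omega$ and the incidence vector $\chi^X$ of a subset $X$ of a class of $\Omega$. The same holds for $\Psi'$ with a set $X'$, and

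$$\operatorname{lin}\Phi=\operatorname{lin}\Omega+\mathbb Q\chi^X+\mathbb Q\chi^{X'}.$$

Since $\Phi$ has more than $k$ classes, $X$ and $X'$ lie in the same class $Y$ of $\Omega$, and the four sets

$$X\cap X',\quad X\setminus X',\quad X'\setminus X,\quad Y\setminus(X\cup X')$$

are nonempty. Let $z_1,\dots,z_4$ be the corresponding coordinate functions on $\operatorname{lin}\Phi$. They span a space of dimension 3 and satisfy

$$z_1-z_2-z_3+z_4=0.\tag{4.1}$$

Let $\Theta$ be any facet of $\Phi$. On $\operatorname{lin}\Theta$ the $z_i$ span a space of dimension at least 2, so they do not all lie in one class of $\Theta$. Group the terms of (4.1) by the classes of $\Theta$. As $\Theta$ is split, each group sums to zero, and so no group is a single term. There are therefore two groups of two terms, and $\Theta$ lies in one of the three hyperplanes

$$z_1=z_2,\qquad z_1=z_3,\qquad z_1=-z_4$$

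of $\operatorname{lin}\Phi$.

A pointed cone of dimension $k$ has at least $k$ facets. Hence $k=3$, all three hyperplanes give facets, and any two of these meet in an extreme ray. Also $\Omega$ is a ray, so $Y$ contains all the coordinates. The facet $z_1=z_2$ has two generators on which $(z_1,\dots,z_4)$ is proportional to $(1,1,1,1)$ and to $(1,1,-1,-1)$. Their two quotients sum to zero, a contradiction. □

For a finite set $S$ of primes, let $U(S)$ be the set of numbers $\alpha$ such that both $\alpha$ and $1-\alpha$ are $S$-units. (In matroid theory these are the nontrivial fundamental elements of a partial field; see Pendavingh and van Zwam [16].) Call a prime $q\notin S$ a *successor* of $S$ if $q=2$, or if $q$ divides the numerator of $\alpha-\beta$ for two distinct $\alpha,\beta\in U(S)$. Mahler [15] proved that $U(S)$ is finite. So $S$ has finitely many successors.

**Lemma 4.2.** *Let $C\subseteq\mathbb Q^d$ be aligned modulo a prime $q\notin S$. Suppose that $C$ has a regular dimension $k$ with $1\le k<d$, and that $\delta(G)$ is an $S$-unit for every face $G\ne C$ of dimension at least $k$. Then $q$ is a successor of $S$.*

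**Proof.** Suppose not. Then $q$ is odd, so $k\le d-2$ by Lemma 3.1. Let $K$ be the polar of $C$. It is generated by the facet normals of $C$, whose entries are $S$-units by Lemma 3.1 and Proposition 2.1.

Let two of these normals, $h$ and $h'$, span a two dimensional face of $K$, and let $W$ be their linear hull. Then $W^\perp$ is the linear hull of a face of $C$ of dimension $d-2$, so $\delta(W)$ is an $S$-unit. The quotients $\rho_i=h'_i/h_i$ are $S$-units, and by Lemma 3.1 they are congruent modulo $q$.

Suppose that three of them, say $\rho_1,\rho_2,\rho_3$, are distinct. The projection of $W$ onto these three coordinates is the plane orthogonal to

$$\Big(\frac{\rho_2-\rho_3}{h_1},\ \frac{\rho_3-\rho_1}{h_2},\ \frac{\rho_1-\rho_2}{h_3}\Big).$$

By Proposition 2.1, the ratios of these entries are $S$-units. Therefore so are the four numbers

$$\alpha=\frac{\rho_1-\rho_2}{\rho_1-\rho_3},\qquad 1-\alpha=\frac{\rho_2-\rho_3}{\rho_1-\rho_3},\qquad \beta=\alpha\frac{\rho_3}{\rho_2},\qquad 1-\beta=(1-\alpha)\frac{\rho_1}{\rho_2}.$$

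The difference $\alpha-\beta=\alpha(\rho_2-\rho_3)/\rho_2$ is nonzero, and its numerator is divisible by $q$. This makes $q$ a successor, contrary to assumption.

Since $h$ and $h'$ are independent, the $\rho_i$ thus take exactly two values. The sum of these values is congruent to $2\rho_1$ modulo $q$, so it is not zero. Lemma 4.1 now applies to $K$ and shows that every generator $g$ of $C$ has exactly two nonzero entries.

Such a $g$ lies in a face $G$ of dimension $k$, and $G$ lies in a facet. The normal of that facet has no zero entry, so $\operatorname{lin}G$ contains no unit vector. Hence the vectors of $\operatorname{lin}G$ that vanish outside the support of $g$ form the line spanned by $g$. Since $\delta(G)=1$, Proposition 2.1 shows that the two nonzero entries of $g$ have the same absolute value.

Now take any facet of $C$, with normal $h$. Form the graph on $\{1,\dots,d\}$ whose edges are the supports of the generators of this facet. Then $|h_i|$ is constant on each component. Setting $h$ to zero outside one component gives a nonzero vector that is still orthogonal to the facet, and hence is a multiple of $h$. So the graph is connected and $h$ is a $\pm1$ vector. Thus every facet has $\delta=1$, and Lemma 3.1 gives $q=2$, a contradiction. □

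The main result can now be proved.

**Theorem 4.3.** *Let $P$ be a calibrated polyhedron and $S$ a finite set of primes. If $\Delta(P)$ is not an $S$-unit, then it is divisible by a successor of $S$.*

*Consequently there are absolute constants $c_1,c_2,\dots$ such that the prime factors $p_1<p_2<\cdots$ of $\Delta(P)$ satisfy, as far as they exist,*

$$p_1=2,\qquad p_2=3,\qquad p_3\le73,\qquad p_k\le c_k.\tag{4.2}$$

**Proof.** Take $F,i,j$ from Lemma 3.3, a prime $q\notin S$ dividing $\delta(F)$, and a face $E$ of $F$ of dimension $i$. Lemma 3.2, with $m=q$, gives a cone that satisfies the hypotheses of Lemma 4.2 with $k=j-i$. So $q$, which divides $\Delta(P)$, is a successor of $S$.

Apply this with $S=\{p_1,\dots,p_{k-1}\}$. Some successor of $S$ divides $\Delta(P)$, and $p_k$ is at most this successor. By induction there are finitely many possibilities for $S$, and each has finitely many successors. This gives $c_k$.

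The only successor of $\emptyset$ is 2. Since $U(\{2\})=\{-1,\frac12,2\}$, the only successor of $\{2\}$ is 3. By a classical result of Levi ben Gerson (see [18]), the only sums of coprime positive integral $\{2,3\}$-units that are again $\{2,3\}$-units are

$$1+1=2,\qquad 1+2=3,\qquad 1+3=4,\qquad 1+8=9.$$

So $U(\{2,3\})$ consists of $-1,\ 2,\ 3,\ -2,\ \frac32,\ 4,\ -3,\ \frac43,\ 9,\ -8,\ \frac98$ and their reciprocals. Taking differences shows that the successors of $\{2,3\}$ are $5,7,11,13,17,19,23$ and $73$. □

**Corollary 4.4.** *If $P$ is calibrated, then $\Delta(P)$ is 1, a power of 2, or a multiple of 6. In particular, if some system defining $P$ is box TD in the rationals with denominator prime to 3, then every TDI system defining $P$ is box TD in $2^{-e}\mathbb Z$ for some $e$.*

**Proof.** Combine (4.2) with Proposition 2.2. □

**Remark 4.5.** No particular third prime is forced. The matrices

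$$\begin{pmatrix}1&1&0&0\\-1&1&1&0\\0&-1&1&1\\0&0&-1&1\end{pmatrix},\qquad \begin{pmatrix}1&1&1&0\\-1&1&1&1\\0&-1&1&1\\0&0&-1&1\end{pmatrix}$$

have determinants 5 and 7, and their other subdeterminants are at most 4 in absolute value. The calibrated polyhedra $P(M)$ therefore have the prime sets $\{2,3,5\}$ and $\{2,3,7\}$. The bound 73 is not claimed to be best possible.

Coefficients 0, ±1 cannot be replaced by 0, ±1, ±2. If $M$ has the rows $(2,-1,0)$, $(0,2,-1)$, $(-1,0,2)$, then the prime set of $P(M)$ is $\{2,7\}$. □

## 5. Defining systems

A system that is not TDI may need more primes than the polyhedron it defines. Let $A$ be integral and $P=\{x:Ax\le b\}$. For a face $F$, let $\iota(F)$ be the index in $\mathbb Z^n\cap\operatorname{lin}N(F)$ of the lattice generated by the rows active on $F$. Let $\Delta(A,b)$ be the least common multiple of $\Delta(P)$ and all the numbers $\iota(F)$. The use of these indices, and the density argument in the next proof, are taken from [1].

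**Proposition 5.1.** *Let $A$ be integral, and let $R$ be a ring with $\mathbb Z\subsetneq R\subseteq\mathbb Q$. Then $Ax\le b$ is box TD in $R$ if and only if $1/\Delta(A,b)\in R$.*

**Proof.** Note that the denominator of each element of $R$ is invertible in $R$.

Suppose that the system is box TD in $R$. Then $1/\Delta(P)\in R$ by Proposition 2.2. Taking $l<z<u$, with $z$ in the relative interior of a face $F$, shows that each integral vector of $N(F)$ is an $R$-combination of the rows active on $F$. These vectors generate $\mathbb Z^n\cap\operatorname{lin}N(F)$, so $\iota(F)$ is invertible in $R$.

Conversely, suppose that $1/\Delta(A,b)\in R$, and take $c$ and $G$ as in the proof of Proposition 2.2(i). Let $A_G$ consist of the rows active on $G$. The system $yA_G=c$ has a positive solution, since $c$ is in the relative interior of $N(G)$. It also has a solution over $R$, since $\delta(G)c$ is integral and $\delta(G)\iota(G)$ is invertible. The homogeneous system has an integral basis of solutions and $R$ is dense in $\mathbb Q$, so the solutions over $R$ are dense among all solutions. One of them is therefore nonnegative. □

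**Theorem 5.2.** *Let $A$ be a 0, ±1 matrix, and let $P=\{x:Ax\le b\}$ be full dimensional. Then the conclusions of Theorem 4.3 hold with $\Delta(A,b)$ in place of $\Delta(P)$.*

**Proof.** It suffices to prove the first conclusion, since (4.2) follows from it. Suppose that $\Delta(A,b)$ is not an $S$-unit. As $P$ is calibrated, we may assume by Theorem 4.3 that $\Delta(P)$ is an $S$-unit. Choose a face $F$ of largest dimension for which $\iota(F)$ is not an $S$-unit, and a prime $q\notin S$ dividing $\iota(F)$.

The cone $N(F)$ is pointed, since $P$ is full dimensional. Its extreme rays are spanned by 0, ±1 rows, which are primitive vectors. So $N(F)$ has dimension at least 2, because $\iota(F)>1$, and 1 is a regular dimension of it.

There is a nonzero homomorphism $\varphi:\mathbb Z^n\cap\operatorname{lin}N(F)\to\mathbb Z/q\mathbb Z$ that vanishes on the rows active on $F$. By the choice of $F$, it vanishes on all integral vectors in the linear hull of each facet of $N(F)$.

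Let $B$ be a coordinate basis for $\operatorname{lin}N(F)$, and let $C$ be the projection of $N(F)$ onto $B$. For $x\in\mathbb Z^B$, let $\hat x$ be its lift to $\operatorname{lin}N(F)$. The homomorphism $x\mapsto\varphi(\delta(F)\hat x)$ is nonzero, since $q$ does not divide $\delta(F)$. Write it as $x\mapsto ax\bmod q$. With this vector $a$, the cone $C$ is aligned modulo $q$. By Proposition 2.1(ii), Lemma 4.2 applies with $k=1$, so $q$ is a successor of $S$. □

**Corollary 5.3.** *Let $A$ be a 0, ±1 matrix, and let $P=\{x:Ax\le b\}$ be full dimensional.*

(i) *If $Ax\le b$ is box TD in the rationals with odd denominator, then $P$ is a box TDI polyhedron. If also $b$ is integral, then $P$ is an integral polyhedron.*

(ii) *If $Ax\le b$ is box TD in the rationals with denominator prime to 3, then it is box TD in the rationals whose denominator is a power of 2.*

**Proof.** By Proposition 5.1 and Theorem 5.2, $\Delta(A,b)$ is a power of 2 in case (ii), and Proposition 5.1 gives the assertion. In case (i) the same results give $\Delta(A,b)=1$, so $P$ is box TDI. Moreover, each integral $w$ with a finite maximum over $P$ is then an integral combination of the rows active on its optimal face. For integral $b$ the maximum is thus an integer, and $P$ is integral by the theorem of Edmonds and Giles [7] (see [19, Corollary 22.1a]). □

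**Remark 5.4.** Without bounds on the variables, integrality of $P$ follows from the existence of $p$-adic dual optima for two distinct primes $p$ [1, Theorem 1.5]. For the systems of Corollary 5.3, with bounds, one odd prime is enough.

The system in (i) need not itself be TDI. Take $b=0$ and the eight 0, ±1 rows $(1,*,*)$ other than $(1,0,0)$. Then $\Delta(A,b)=1$, but $(1,0,0)$ lies in the cone of the rows and is not a nonnegative integral combination of them. □

Finally, a graph is *box perfect* (see [6]) if the system

$$\sum_{v\in K}x_v\le1\ \text{ for each clique }K,\qquad x\ge0\tag{5.1}$$

is box TDI. In the following characterization the graph is not assumed to be perfect.

**Theorem 5.5.** *A graph is box perfect if and only if (5.1) is box TD in the rationals with odd denominator.*

**Proof.** Necessity is clear. Conversely, (5.1) is a 0, ±1 system that defines a full dimensional polytope. By Corollary 5.3(i), this polytope is integral and box TDI. When its polytope is integral, the system (5.1) is TDI, by Fulkerson [9] and Lovász [14]. So (5.1) is box TDI by Proposition 2.2(i). □
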